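# A SHORT PROOF OF PARAMETER CONVERGENCE FOR EM AND MM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vaida (2005) showed that every EM sequence converges when the stationary points of the likelihood are isolated and the M-step has a unique solution at each of them. Existing proofs reach this conclusion by first describing the set of limit points of the sequence. We prove the full theorem from one chain of inequalities and one convergent subsequence. A coordinate that fails to converge must cross, infinitely often, a level that it takes at no stationary point, and the limit of these crossings is a stationary point at that level. No earlier convergence theorem is used, nor is the continuity of the algorithm map. The same argument covers the MM algorithm, as well as functions of the parameter that converge while the algorithm cycles.

*Key words and phrases:* EM algorithm, MM algorithm, upcrossing.

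## 1. Introduction

This note gives a short, self-contained proof that the iterates of the EM algorithm converge. Dempster, Laird and Rubin (1977) showed that an EM step never lowers the likelihood. Wu (1983) used the global convergence theorem of Zangwill (1969) to show that the limit points of the iterates are stationary. Convergence of the whole sequence is the main result of Vaida (2005, Theorem 3). His proof combines Wu's theorem with two lemmas, on the continuity of the algorithm map and on the number of stationary points of equal likelihood. It shows that a non-convergent sequence approaches a finite cycle, and then excludes the cycles.

The simplest earlier route we know goes back to Meyer (1976). It is laid out, under stronger assumptions than Vaida's, by Lange, Won, Landeros and Zhou (2021, Propositions 2.3–2.7); see Tian, Liu and Zhao (2026) for a recent use. It establishes in turn that

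(a) the algorithm map is continuous, or closed;

(b) every limit point is a fixed point and a stationary point;

(c) the distance between consecutive iterates tends to zero;

(d) the set of limit points is therefore connected (Ostrowski (1966, Theorem 28.1)).

A connected set of isolated points is a single point. Step (d) may be exchanged for a lemma of Moré and Sorensen (1983, Lemma 4.10) on isolated limit points.

The proof given here neither cites nor proves any of (a)–(d). We first choose a hyperplane that contains no stationary point, and then look only at the steps that cross it. A single passage to the limit along those steps gives convergence.

Section 2 lists the assumptions and two elementary facts. Section 3 states the theorem and an extension that has the same proof. An example, the MM algorithm, and the sources of the argument are the subjects of Sections 4, 5 and 6. The complete proofs are in the Appendix.

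## 2. Preliminaries

Write $l(\theta)=\log p(y|\theta)$ for the log-likelihood of the observed data $y$, with $\theta\in\Omega\subset R^d$, and $\mathcal S=\{\theta\in\Omega:\nabla l(\theta)=0\}$ for its set of stationary points. The density of the augmented data factors as $p(Y_{\rm aug}|\theta)=p(y|\theta)\,p(Y_{\rm aug}|y,\theta)$. An EM sequence starts at any $\theta_0\in\Omega$ and alternates two steps.

**E-step:** Form $Q(\theta|\theta_t)=E[\log p(Y_{\rm aug}|\theta)\mid y,\theta_t]$ as a function of $\theta$.

**M-step:** Set $\theta_{t+1}=M(\theta_t)$, where $M(\theta)$ is a chosen maximizer of $Q(\cdot|\theta)$.

A maximizer always means a global maximizer over $\Omega$.

**Regularity conditions**

We keep the assumptions of Vaida (2005), with his labels.

**R1:** The parameter space $\Omega$ is open.

**R2:** The function $l$ is continuously differentiable.

**R3:** Each set $\Omega_\theta=\{\theta'\in\Omega: l(\theta')\ge l(\theta)\}$ is compact.

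**R4:** The support of $p(Y_{\rm aug}|y,\theta)$ does not depend on $\theta$.

**R5:** The function $Q$ is continuous on $\Omega\times\Omega$ and differentiable in its first argument.

**R6:** Each point of $\mathcal S$ has a neighborhood containing no other point of $\mathcal S$.

Uniqueness at the M-step is required only at the stationary points.

**C2:** If $\theta\in\mathcal S$, then $Q(\cdot|\theta)$ has exactly one maximizer.

We need two classical facts, which are also proved in the Appendix.

**Lemma 1.** *Assume* R1–R5.

(i) *For all $\theta,\theta'\in\Omega$,*
$$Q(\theta'|\theta)-Q(\theta|\theta)\le l(\theta')-l(\theta). \tag{1}$$

(ii) *If $\theta$ maximizes $Q(\cdot|\theta)$, then $\theta\in\mathcal S$.*

By (1), the continuous function $Q(\cdot|\theta)$ is smaller than $Q(\theta|\theta)$ outside the compact set $\Omega_\theta$, so the M-step always has a solution.

## 3. The Main Results

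The first statement is Theorem 3 of Vaida (2005), with all of its conclusions.

**Theorem 1.** *Under* R1–R6 *and* C2, *every EM sequence $\{\theta_t\}$ converges to a point $\theta^*\in\mathcal S$ with $M(\theta^*)=\theta^*$. If no $\theta_t$ equals $\theta^*$, then $l(\theta_t)$ increases strictly to $l(\theta^*)$.*

The proof uses R6 only to know that $\mathcal S$ is countable, and it does not use the continuity of $\nabla l$. It also treats each coordinate separately, with no information about the others. It therefore applies to a single function of the parameter, even when R6 or C2 fails.

**Theorem 2.** *Assume* R1–R5, *and let $g:\Omega\to R$ be a continuous function such that*

(i) *the set $g(\mathcal S)$ contains no interval of positive length;*

(ii) *for each $\theta\in\mathcal S$, $g$ takes the same value at all maximizers of $Q(\cdot|\theta)$.*

*Then $g(\theta_t)$ converges for every EM sequence $\{\theta_t\}$.*

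## 4. An Illustrative Example

Vaida (2005, Section 4) builds two EM algorithms for an incomplete bivariate normal sample with common variance $\sigma^2>0$ and correlation $\rho\in(-1,1)$. In terms of $v=\sigma^2(1-\rho^2)$, his log-likelihood is
$$l=-6\log\sigma^2-\frac{18}{\sigma^2}-2\log v-\frac4v .$$
Its stationary points are $(\sigma^2,\rho)=(3,\pm1/\sqrt3)$ and $(11/4,0)$. Both algorithms satisfy R1–R6. Below, a tilde marks the current value. We use the fact that for $\alpha,\beta>0$ the function $-\alpha\log x-\beta/x$ has the unique maximizer $x=\beta/\alpha$.

**A unique M-step.** Put $\lambda_\pm=\sigma^2(1\pm\rho)$ and $B_\pm=1+\frac92(1\pm\tilde\rho)^2+\tilde v$. The first algorithm has
$$Q=-6\log\lambda_+-\frac{2B_+}{\lambda_+}-6\log\lambda_--\frac{2B_-}{\lambda_-}.$$
The only maximizer is $\lambda_\pm=B_\pm/3$, so Theorem 1 applies.

**An M-step with ties.** The second algorithm has
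$$Q=-6\log\sigma^2-\frac{18}{\sigma^2}-4\log v-\frac{4+2\tilde v}{v}.$$
At a stationary point $\tilde v$ is $2$ or $11/4$, and the maximizers are given by $\sigma^2=3$, $v=1+\tilde v/2<3$. There are two of them, differing only in the sign of $\rho$. Thus C2 fails, and alternating the sign produces Vaida's cycle. Nevertheless, Theorem 2 shows that $\sigma^2$ and $\rho^2$ converge from every starting point, however the signs are chosen.

## 5. Convergence of the MM Algorithm

The MM algorithm of Lange, Hunter and Yang (2000) maximizes, in place of $Q$, a surrogate $U$ that satisfies
$$U(\theta'|\theta)\le l(\theta')\quad\text{and}\quad U(\theta|\theta)=l(\theta)\qquad\text{for all }\theta,\theta'\in\Omega .$$
Subtracting the second relation from the first gives (1) for $U$. The missing data enter our proofs only through (1). Hence Theorems 1 and 2 hold for MM sequences, with $U$ in place of $Q$ throughout and with R4 omitted.

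## 6. Discussion

The ingredients of the proof are old. Lemma 1 belongs to the theory of Dempster, Laird and Rubin (1977) and Wu (1983). Taking limits of pairs of consecutive iterates is a device of Zangwill (1969) and Meyer (1976). The observation that a limit point optimizes its own surrogate appears in Razaviyayn, Hong and Luo (2013) and in Lange et al. (2021, proof of Proposition 2.11). Chrétien and Hero (2008, Section 3.3) note that a countable stationary set suffices once (c) is known. Proving convergence by excluding infinitely many upcrossings is familiar from martingale theory (Doob (1953)), and from the one-dimensional case of Ostrowski's theorem.

What we add is the order of the argument, which we have not seen used for this theorem. The usual route first studies arbitrary convergent subsequences, to obtain (a)–(c). Even if those three steps are merged, a second compactness argument is needed in (d) to relate different limit points. When the subsequence is taken from the crossing times of a level fixed in advance, its limit is already contradictory. The second argument then disappears, and the only compactness argument left is one application of the Bolzano–Weierstrass theorem.

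Vaida's longer proof also describes the cycles that can occur without C2 (his Theorem 2). That description is neither needed nor reproved here.

## Appendix

**Proof of Lemma 1.** (i) Let $W=p(Y_{\rm aug}|y,\theta')/p(Y_{\rm aug}|y,\theta)$. By R4, $E[W\mid y,\theta]=1$. The left side of (1) minus the right side equals $E[\log W\mid y,\theta]\le E[W-1\mid y,\theta]=0$.

(ii) At the interior point $\theta$, the function $Q(\cdot|\theta)$ has a maximum and, by (1), the function $l-Q(\cdot|\theta)$ has a minimum. Both gradients vanish there, and so does their sum $\nabla l(\theta)$. ∎

**Proof of Theorem 1.** Put $\Delta_t=l(\theta_{t+1})-l(\theta_t)$. The M-step and (1) give
$$Q(\theta|\theta_t)\le Q(\theta_{t+1}|\theta_t)\le Q(\theta_t|\theta_t)+\Delta_t\qquad\text{for all }\theta\in\Omega. \tag{2}$$
Taking $\theta=\theta_t$ shows that $\Delta_t\ge0$. So the sequence stays in the compact set $K=\Omega_{\theta_0}$, on which $l$ is bounded, and $\Delta_t\to0$. Also, $\mathcal S$ is countable, because by R6 each of its points is the only one in some ball with rational center and radius.

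Let $g$ be a coordinate function, and suppose that $g(\theta_t)$ does not converge. Choose $c\notin g(\mathcal S)$ with $\liminf g(\theta_t)<c<\limsup g(\theta_t)$. Then $g(\theta_t)\le c<g(\theta_{t+1})$ for infinitely many $t$. Along a subsequence of these $t$, the pair $(\theta_t,\theta_{t+1})$ tends to some $(a,b)\in K\times K$. In the limit, by (2) and R5,
$$g(a)\le c\le g(b)\qquad\text{and}\qquad Q(\theta|a)\le Q(b|a)\le Q(a|a)\quad\text{for all }\theta\in\Omega .$$
Thus $a$ and $b$ both maximize $Q(\cdot|a)$. Lemma 1(ii) gives $a\in\mathcal S$, and then C2 gives $b=a$. Hence $c=g(a)\in g(\mathcal S)$, a contradiction.

So every coordinate converges, and $\theta_t\to\theta^*\in K$, with $l(\theta_t)\to l(\theta^*)$. Letting $t\to\infty$ in (2) shows that $\theta^*$ maximizes $Q(\cdot|\theta^*)$. By Lemma 1(ii) and C2, $\theta^*\in\mathcal S$ and $M(\theta^*)=\theta^*$. Finally, if $\Delta_t=0$ for some $t$, then (2) says that $\theta_t$ maximizes $Q(\cdot|\theta_t)$. In the same way $M(\theta_t)=\theta_t$, so the sequence is constant from $t$ on and $\theta_t=\theta^*$. ∎

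**Proof of Theorem 2.** Inequality (2), the inclusion $\{\theta_t\}\subset K$ and the limit $\Delta_t\to0$ require only R1–R5. Repeat the second paragraph of the preceding proof with the given $g$, which is bounded on $K$. Assumption (i) provides the level $c$. Assumption (ii), in place of C2, gives $g(b)=g(a)$, and the same contradiction follows. ∎
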